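# The price of a fixed schedule in switching control of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex switching penalty of Clason, Rund, Kunisch and Barnard chooses among $N$ actuators in a way that depends on the target. The loss caused by fixing this choice before the target is known is estimated for the Dirichlet heat equation. Costs are measured in the worst case over a centered ellipsoid of targets, or in the mean over a centered Gaussian target. The loss is at most a factor $2\log N+2$, and this bound is asymptotically attained by suitable control domains. For quasi-uniform arrays of actuators that occupy a fixed fraction of a region inside the observation domain, the factor is bounded independently of $N$, the control cost and the time horizon.

## 1 Introduction

A switching control comprises two decisions: a schedule, which names the actuator in use at each time, and the amplitude applied to that actuator. We study them for the heat equation
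$$
y_t-\Delta y=\sum_{i=1}^N\chi_{\omega_i}(x)u_i(t)\quad\text{in }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=0,
$$
where $\Omega\subset\mathbb R^n$ is a bounded domain and the control domains $\omega_i\subset\Omega$ have positive measure. Let $\omega_{\rm obs}\subset\Omega$ be open and nonempty, let $Y=L^2((0,T)\times\omega_{\rm obs})$, and let $Su\in Y$ be the restriction of $y$. For a target $f\in Y$ and $\alpha>0$, Clason, Rund, Kunisch and Barnard [4] proposed the convex problem
$$
V_\alpha(f):=\min_{u\in L^2(0,T;\mathbb R^N)}\ \frac12\|Su-f\|_Y^2+\frac\alpha2\int_0^T|u(t)|_1^2\,dt. \tag{P}
$$
A nonzero initial state is covered by subtracting its free evolution from $f$.

A *schedule* is a piecewise constant map $\sigma:[0,T]\to\{1,\dots,N\}$ with finitely many jumps. Let $J_\alpha(\sigma,f)$ be the minimum in (P) over controls with $u_i(t)=0$ for $i\ne\sigma(t)$. As we recall below, $V_\alpha(f)=\inf_\sigma J_\alpha(\sigma,f)$. Thus (P) optimizes the schedule anew for each target. With a fixed schedule, in contrast, the optimal control is perfectly switching and linear in $f$.

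We ask how much is lost if the schedule must be chosen before the target is known. For a bounded set $\mathcal E\subset Y$ containing a nonzero target, the loss is
$$
\Gamma_\alpha(\mathcal E):=\frac{\inf_\sigma\sup_{f\in\mathcal E}J_\alpha(\sigma,f)}{\sup_{f\in\mathcal E}V_\alpha(f)} .
$$
Cycling rapidly through all actuators gives $\Gamma_\alpha(\mathcal E)\le N$, and for general sets this cannot be improved. Many natural sets of data are, however, *ellipsoids*, by which we mean images of the unit ball of a Hilbert space under a nonzero bounded linear map into $Y$. Examples are centered balls of initial states in $L^2(\Omega)$ and of targets in a Sobolev space $H^s$.

For ellipsoids, we show that $\Gamma_\alpha(\mathcal E)\le 2\log N+2$ in every geometry (Theorem 2.3), and that finely interlaced control domains can produce a loss of $(2-o(1))\log N$ (Theorem 4.2). Our main result, Theorem 3.1, concerns regular arrays of actuators inside the observation domain, such as the cells of a uniform grid. For these, $\Gamma_\alpha(\mathcal E)$ is bounded independently of $N$, $\alpha$, $T$ and $\mathcal E$. Both upper bounds also hold for the mean cost of a centered Gaussian target.

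Our approach starts from the formula in [4] for the conjugate of the penalty. The logarithmic bounds adapt the randomization argument of Nemirovski, Roos and Terlaky [8] for quadratic optimization over intersections of ellipsoids. The uniform bound is related to the "little" Grothendieck theorem (see [9]), and we borrow the idea of bounded random variables with a prescribed linear part, which is developed systematically by Blei [1]. Here the random variable must in addition be an adjoint state with a controlled right-hand side. We achieve this by a decomposition in time, modeled on the atomic decomposition of Hardy spaces [14, Chapter III].

The closest work on switching addresses different questions. The switching null controls of Zuazua [15] and of Chaves-Silva, Ervedoza and Souza [3] use schedules that depend on the initial state. Null controllability with schedules not adapted to the data is treated in [7] and, in finite dimensions, in [3, Remark 1.2]. Siami, Olshevsky and Jadbabaie [11] construct data-independent schedules for discrete-time systems and compare them with full actuation. We are not aware of an earlier bound on $\Gamma_\alpha$ better than the elementary factor $N$.

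Section 2 reduces the question to a property of adjoint states and proves the logarithmic bound. Section 3 treats regular arrays. Section 4 gives examples showing to what extent the bounds are sharp.

## 2 Convex duality

We extend $z\in Y$ by zero and let $\varphi_z$ solve $-\varphi_t-\Delta\varphi=z$ with $\varphi(T)=0$ and Dirichlet conditions. Then $(S^*z)_i=\int_{\omega_i}\varphi_z\,dx$. Squaring the equation, integrating and using Poincaré's inequality gives
$$
\|\partial_t\varphi_z\|_{L^2}+\|\Delta\varphi_z\|_{L^2}+\|\varphi_z\|_{L^2(0,T;H^1_0)}\le C(\Omega)\|z\|. \tag{2.1}
$$

The conjugate of $\frac\alpha2|\cdot|_1^2$ is $\frac1{2\alpha}|\cdot|_\infty^2$, so Fenchel duality yields
$$
V_\alpha(f)=\max_{z\in Y}\ \langle f,z\rangle-\frac12\|z\|^2-\frac1{2\alpha}\int_0^T|S^*z|_\infty^2\,dt. \tag{2.2}
$$
Let $\Theta$ be the convex, weak-$*$ compact set of all $\theta\in L^\infty(0,T;\mathbb R^N)$ with $\theta_i\ge0$ and $\sum_i\theta_i=1$. For $\theta\in\Theta$, put
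$$
J_\alpha(\theta,f):=\max_{z\in Y}\ \langle f,z\rangle-\frac12q_\theta(z),\qquad q_\theta(z):=\|z\|^2+\frac1\alpha\int_0^T\sum_i\theta_i(S^*z)_i^2\,dt. \tag{2.3}
$$
By the same duality, this equals $J_\alpha(\sigma,f)$ when $\theta_i=\chi_{\{\sigma=i\}}$. It is a quadratic form in $f$, and it is convex and weak-$*$ lower semicontinuous in $\theta$. Both $\sqrt{2V_\alpha}$ and $\sqrt{2J_\alpha(\theta,\cdot)}$ are norms dominated by $\|\cdot\|_Y$.

Elements of $\Theta$ can be rounded to schedules in the usual way; cf. [6].

**Proposition 2.1.** *For every $\theta\in\Theta$ and $\varepsilon>0$ there is a schedule $\sigma$ with $J_\alpha(\sigma,f)\le(1+\varepsilon)J_\alpha(\theta,f)$ for all $f\in Y$.*

*Proof.* Divide $[0,T]$ into intervals $I$ of length $\delta$, and within each $I$ use actuator $i$ for a time $\int_I\theta_i$. The primitive of $\chi_{\{\sigma=i\}}-\theta_i$ is bounded by $\delta$ and vanishes at $0$ and $T$. For $p=S^*z$, integration by parts and (2.1) give
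$$
|q_\sigma(z)-q_\theta(z)|\le\frac{2\delta}\alpha\|p\|\,\|p'\|\le\frac{c\delta}\alpha\|z\|^2
$$
with $c$ independent of $z$ and $\delta$. Hence $q_\theta\le(1+\varepsilon)q_\sigma$ for small $\delta$, and the claim follows by rescaling $z$ in (2.3). ∎

We use the minimax theorem in the following form [5]: a minimum over a compact convex set and a supremum over a convex set commute if the function is convex and lower semicontinuous in the first variable and concave in the second. For $\mathbf f\in Y^m$ it gives
$$
\min_{\theta\in\Theta}\sum_{j=1}^mJ_\alpha(\theta,f_j)=\sup_{\mathbf z\in Y^m}\ \langle\mathbf f,\mathbf z\rangle-\frac12\|\mathbf z\|^2-\frac1{2\alpha}\|\mu_{\mathbf z}\|_{L^2(0,T)}^2, \tag{2.4}
$$
where
$$
\mu_{\mathbf z}(t)^2:=\max_{1\le i\le N}\sum_{j=1}^m(S^*z_j)_i(t)^2 .
$$
The case $m=1$ and Proposition 2.1 show that $V_\alpha(f)=\inf_\sigma J_\alpha(\sigma,f)$. For $\theta_i\equiv1/N$, comparing (2.2) with (2.3) gives $J_\alpha(\theta,f)\le NV_\alpha(f)$, and hence $\Gamma_\alpha\le N$.

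From now on, $\xi$ denotes a standard Gaussian vector in $\mathbb R^m$. The next proposition is the source of both upper bounds.

**Proposition 2.2.** *Let $c_1,c_2\ge1$. Suppose that for every $m$ and every $\mathbf z\in Y^m$ there is a $Y$-valued function $\tilde z$ of $\xi$ with*
$$
\mathbb E[\xi\tilde z]=\mathbf z,\qquad\mathbb E\|\tilde z\|^2\le c_1\|\mathbf z\|^2,\qquad\mathbb E\int_0^T|S^*\tilde z|_\infty^2\,dt\le c_1c_2\|\mu_{\mathbf z}\|^2. \tag{2.5}
$$
*Then for every $\alpha>0$, every centered Gaussian random element $f$ of $Y$ and every ellipsoid $\mathcal E$,*
$$
\inf_\sigma\mathbb EJ_{\alpha/c_2}(\sigma,f)\le c_1\mathbb EV_\alpha(f),\qquad \inf_\sigma\sup_{\mathcal E}J_{\alpha/c_2}(\sigma,\cdot)\le c_1\sup_{\mathcal E}V_\alpha. \tag{2.6}
$$

*Proof.* By Proposition 2.1 we may minimize over $\Theta$. First let $f=\xi\cdot\mathbf f$ with $\mathbf f\in Y^m$. Inserting $\tilde z/c_1$ into (2.2) gives
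$$
c_1\mathbb EV_\alpha(f)\ge\langle\mathbf f,\mathbf z\rangle-\frac12\|\mathbf z\|^2-\frac{c_2}{2\alpha}\|\mu_{\mathbf z}\|^2 .
$$
Since $\mathbb EJ_{\alpha/c_2}(\theta,f)=\sum_jJ_{\alpha/c_2}(\theta,f_j)$, the first inequality follows from (2.4). A general centered Gaussian element is a mean-square limit of such finite sums. The inequality passes to the limit because all norms involved are dominated by $\|\cdot\|_Y$.

Now let $\mathcal E=\{Rx:\|x\|\le1\}$. The minimax theorem, applied to finitely supported probability measures on the unit ball, yields
$$
\min_\theta\sup_{\mathcal E}J_{\alpha/c_2}(\theta,\cdot)=\sup_{(\lambda_j,x_j)}\min_\theta\sum_j\lambda_jJ_{\alpha/c_2}(\theta,Rx_j).
$$
Put $x=\sum_j\xi_j\sqrt{\lambda_j}\,x_j$, so that $\mathbb E\|x\|^2\le1$. By the first inequality and the homogeneity of $V_\alpha$, the inner minimum is at most $c_1\mathbb EV_\alpha(Rx)\le c_1\sup_{\mathcal E}V_\alpha$. ∎

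Let $\kappa_N$ be the expected maximum of the squares of $N$ independent standard Gaussian variables; for example, $\kappa_2=1+2/\pi$. The Gaussian tail bound gives
$$
\kappa_N\le\int_0^\infty\min\{1,Ne^{-s/2}\}\,ds=2\log N+2 .
$$

**Theorem 2.3.** *For arbitrary control and observation domains, (2.6) holds with $(c_1,c_2)=(1,\kappa_N)$ and with $(c_1,c_2)=(\kappa_N,1)$. In particular, $\Gamma_\alpha(\mathcal E)\le\kappa_N$ for every ellipsoid.*

*Proof.* Take $\tilde z=\xi\cdot\mathbf z$. Then $\mathbb E[\xi\tilde z]=\mathbf z$ and $\mathbb E\|\tilde z\|^2=\|\mathbf z\|^2$. For fixed $t$, the vector $p=(S^*\tilde z)(t)$ is centered Gaussian, and its components have variance at most $\mu_{\mathbf z}(t)^2$. Šidák's inequality [12] states that
$$
\mathbb P(|p|_\infty\le s)\ge\prod_i\mathbb P(|p_i|\le s).
$$
Hence $\mathbb E|p|_\infty^2\le\kappa_N\mu_{\mathbf z}(t)^2$, which proves (2.5) for both pairs of constants. ∎

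**Remark 2.4.** A translate $f_0+\mathcal E$ at most doubles the bounds on $\Gamma_\alpha$ in Theorems 2.3 and 3.1. Indeed, it lies in the ellipsoid $\{sf_0+Rx:s^2+\|x\|^2\le2\}$, on which $V_\alpha\le2\sup_{f_0+\mathcal E}V_\alpha$ by convexity, symmetry and homogeneity.

**Remark 2.5.** By Fenchel duality, (2.4) is also the value of
$$
\min_{u^1,\dots,u^m}\ \frac12\sum_j\|Su^j-f_j\|^2+\frac\alpha2\int_0^T\Big(\sum_i|(u_i^1,\dots,u_i^m)|_2\Big)^2dt,
$$
and an optimal $\theta_i(t)$ is proportional to $|(u_i^1(t),\dots,u_i^m(t))|_2$. For the Gaussian target $\xi\cdot\mathbf f$, a nearly optimal fixed schedule is therefore obtained by solving one problem of the type (P) and rounding. The finite-dimensional version of this identity is known in experimental design [10].

## 3 Regular arrays

Let $D$ be a bounded Lipschitz domain with $\overline D\subset\omega_{\rm obs}$, and let $K\ge1$. The control domains form a *$K$-regular array in $D$* if they are pairwise disjoint subsets of $D$ and there are $h>0$ and points $x_i$ with
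$$
B_h(x_i)\subset\omega_i\subset B_{Kh}(x_i),\qquad D\subset\bigcup_iB_{Kh}(x_i).
$$
Examples with fixed $K$ and arbitrarily large $N$ are the cells of quasi-uniform, shape-regular meshes, and cubic lattices of balls occupying a fixed fraction of a cube.

**Theorem 3.1.** *There is a constant $C=C(\Omega,\omega_{\rm obs},D,K)$ such that for every $K$-regular array in $D$, all $T,\alpha>0$, every ellipsoid $\mathcal E$ and every centered Gaussian target $f$,*
$$
\Gamma_\alpha(\mathcal E)\le C,\qquad\inf_\sigma\mathbb EJ_\alpha(\sigma,f)\le C\,\mathbb EV_\alpha(f).
$$

The logarithm in Theorem 2.3 comes from the spatial maximum of a Gaussian adjoint state. We shall remove it by truncating that state while preserving its linear part in $\xi$. The truncation level has to follow $\mu_{\mathbf z}(t)$, but a time-dependent level would add its derivative to the adjoint equation. We therefore first split the state into pieces that can each be truncated at a constant level.

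### 3.1 Decomposition in time

Let $A=1-\Delta$ on $\mathbb R^n$. We equip
$$
\mathcal W^m:=H^1(\mathbb R;L^2(\mathbb R^n;\mathbb R^m))\cap L^2(\mathbb R;H^2(\mathbb R^n;\mathbb R^m))
$$
with the Hilbert norm
$$
\|\psi\|_{\mathcal W}^2:=\int_{\mathbb R}d[\psi]\,dt,\qquad d[\psi](t):=\|\psi'(t)\|_{L^2}^2+\|A\psi(t)\|_{L^2}^2 .
$$
Throughout, $\mathbb R^m$ carries the Euclidean norm. We write $\rho_\psi(t):=\|\psi(t)\|_{L^\infty}$. The uncentered Hardy–Littlewood maximal operator on $\mathbb R$ is denoted by $M$. It is bounded on $L^2$ and satisfies $|\{Mg>\lambda\}|\le2\|g\|_{L^1}/\lambda$.

**Lemma 3.2.** *Let $0\ne\psi\in\mathcal W^m$ with $\rho:=\rho_\psi\in L^2(\mathbb R)$, and let $O_k:=\{M\rho>2^k\}$ for $k\in\mathbb Z$. There is an orthogonal decomposition $\psi=\sum_k\psi_k$ in $\mathcal W^m$ such that*
$$
|\psi_k(t,x)|\le C_02^k\chi_{O_k}(t), \tag{3.1}
$$
$$
\int_{O_j}d[\psi_k]\,dt\le2^{3+k-j}\|\psi_k\|_{\mathcal W}^2\qquad\text{for }j\ge k, \tag{3.2}
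$$
*where $C_0$ depends only on $n$.*

*Proof.* The sets $O_k$ are open, have finite measure and decrease with $k$. Since $\psi\in C(\mathbb R;L^2)$, the function $\rho$ is lower semicontinuous. Hence $\rho\le M\rho$ everywhere, and $\rho(t)\le2^k$ for every $t\notin O_k$.

Let $P_k$ be the orthogonal projection onto the closed subspace
$$
\mathcal W_k:=\{w\in\mathcal W^m:w(t)=0\text{ for all }t\notin O_k\}.
$$
The intersection of these subspaces is trivial because $|O_k|\to0$ as $k\to\infty$. Their union is dense because $M\rho$ has a positive lower bound on every bounded interval. Thus $\psi_k:=(P_k-P_{k+1})\psi$ defines an orthogonal decomposition of $\psi$, with $\psi_k\in\mathcal W_k$ and $\psi_k\perp\mathcal W_{k+1}$.

If $\eta\perp\mathcal W_k$, then $\eta''=A^2\eta$ on each component $(a,b)$ of $O_k$. Its spatial Fourier transform therefore has the form
$$
\hat\eta(t,\nu)=c_+(\nu)e^{\lambda t}+c_-(\nu)e^{-\lambda t},\qquad\lambda=1+|\nu|^2,\quad t\in(a,b). \tag{3.3}
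$$

(i) *Proof of (3.1).* With $\ell=b-a$, formula (3.3) gives
$$
\eta(t)=G_{b-t}(A)\eta(a)+G_{t-a}(A)\eta(b),\qquad G_s(\lambda):=\frac{\sinh s\lambda}{\sinh\ell\lambda}.
$$
Setting $\beta(r)=r/(e^r-1)$, we have for $0\le s\le\ell$
$$
G_s(\lambda)=e^{-(\ell-s)\lambda}\Big[1-e^{-2s\lambda}+\beta(2\ell\lambda)\,\frac1{2\ell}\int_0^{2s}e^{-\tau\lambda}\,d\tau\Big].
$$
The convolution kernel of $e^{-\tau A}$ has total mass at most one. The symbol of $\beta(2\ell A)$ is a dilate of $\beta(2\ell+|\nu|^2)$. The latter functions form a bounded subset of the Schwartz space, since $\beta$ is smooth on $[0,\infty)$ and decays exponentially with all its derivatives. Consequently $G_s(A)$ is convolution with a scalar measure whose total variation is bounded in terms of $n$ only.

The function $\eta_k:=\psi-P_k\psi$ is orthogonal to $\mathcal W_k$. It equals $\psi$ outside $O_k$, in particular at the endpoints of each component. Hence $|\eta_k|\le C2^k$ for all times. Since $\psi_k=\eta_{k+1}-\eta_k\in\mathcal W_k$, this proves (3.1).

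(ii) *Proof of (3.2).* We may assume $j\ge k+2$. Let $(a,b)$ now be a component of $O_{k+1}$. We claim that
$$
|O_j\cap(a,a+s)|\le2^{3+k-j}s\qquad\text{for all }s>0. \tag{3.4}
$$
Since $a\notin O_{k+1}$, we have $\int_a^{t}\rho\le2^{k+1}(t-a)$ for all $t>a$. Every point of $O_j\cap(a,a+s)$ lies in an interval $(t_0,t_1)$ on which the mean of $\rho$ exceeds $2^j$. This interval cannot contain $a$, so $a\le t_0<a+s$. Moreover,
$$
2^j(t_1-t_0)<2^{k+1}(t_1-a),
$$
which implies $t_1-a<2(t_0-a)<2s$. The weak type inequality for $\rho\chi_{(a,a+2s)}$ now gives (3.4). The same bound holds for $O_j\cap(b-s,b)$.

By (3.3) for $\psi_k$ and Plancherel's theorem, we have on $(a,b)$
$$
d[\psi_k](t)=2\int\lambda^2|c_+|^2e^{2\lambda t}\,d\nu+2\int\lambda^2|c_-|^2e^{-2\lambda t}\,d\nu .
$$
Both terms are nonnegative and monotone in $t$. Their superlevel sets are thus intervals with an endpoint at $b$ and at $a$, respectively. Integrating (3.4) and its counterpart over the levels yields
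$$
\int_{O_j\cap(a,b)}d[\psi_k]\,dt\le2^{3+k-j}\int_a^bd[\psi_k]\,dt .
$$
Summing over the components of $O_{k+1}\supset O_j$ proves (3.2). ∎

### 3.2 Bounded randomization

We now truncate each piece and use (3.2) to sum the results.

**Proposition 3.3.** *Let $\psi\in\mathcal W^m$ with $\rho_\psi\in L^2(\mathbb R)$. There is a $\mathcal W^1$-valued function $\tilde\psi$ of $\xi$ with*
$$
\mathbb E[\xi\tilde\psi]=\psi,\qquad\mathbb E\|\tilde\psi\|_{\mathcal W}^2\le C\|\psi\|_{\mathcal W}^2,\qquad|\tilde\psi(t,x)|\le CM\rho_\psi(t)\quad\text{for a.e. }(\xi,t,x),
$$
*where $C$ depends only on $n$.*

*Proof.* For $v\in\mathbb R^m$ with $|v|\le1$, let
$$
F(v):=e^{|v|^2/2}\sin(v\cdot\xi).
$$
This is a Gaussian counterpart of the Riesz products used in [1]. Gaussian integration by parts gives $\mathbb E[\xi F(v)]=v$. Moreover, for $v'\in\mathbb R^m$ and $s=1,2$,
$$
|F(v)|\le\sqrt e\,\min\{1,|v\cdot\xi|\},\qquad|\partial_{v'}^sF(v)|\le C(|v'|+|v'\cdot\xi|)^s .
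$$
Hence, with constants independent of $m$,
$$
\mathbb E|F(v)|^2\le C|v|^2,\qquad\mathbb E|\partial_{v'}^sF(v)|^2\le C|v'|^{2s}. \tag{3.5}
$$

We also need the Gagliardo–Nirenberg inequality with a constant independent of $m$. For smooth, compactly supported $w:\mathbb R^n\to\mathbb R^m$,
$$
\int|\partial_lw|^4=-\int w\cdot\partial_l\big(|\partial_lw|^2\partial_lw\big)\le3\|w\|_{L^\infty}\int|\partial_lw|^2|\partial_l^2w| .
$$
By the Cauchy–Schwarz inequality, cutoff and mollification, every $w\in H^2\cap L^\infty$ therefore satisfies
$$
\|\partial_lw\|_{L^4}^2\le3\|w\|_{L^\infty}\|\partial_l^2w\|_{L^2}. \tag{3.6}
$$

We may assume $\psi\neq0$. With the decomposition of Lemma 3.2, put $r_k=C_02^k$ and $\tilde\psi_k:=r_kF(\psi_k/r_k)$. Then
$$
\mathbb E[\xi\tilde\psi_k]=\psi_k,\qquad|\tilde\psi_k|\le\sqrt e\,r_k\chi_{O_k}.
$$
The chain rule, (3.5) and (3.6) give for almost every $t$
$$
\mathbb E\,d[\tilde\psi_k]\le C\Big(\|\psi_k'\|_{L^2}^2+\|\psi_k\|_{L^2}^2+\|\Delta\psi_k\|_{L^2}^2+r_k^{-2}\sum_l\|\partial_l\psi_k\|_{L^4}^4\Big)\le C\,d[\psi_k].
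$$

Let $j\ge k$. Both $\tilde\psi_j$ and its time derivative vanish almost everywhere outside $O_j$. Hence (3.2) yields
$$
\big|\mathbb E\langle\tilde\psi_j,\tilde\psi_k\rangle_{\mathcal W}\big|\le C\|\psi_j\|_{\mathcal W}\Big(\int_{O_j}d[\psi_k]\,dt\Big)^{1/2}\le C2^{(k-j)/2}\|\psi_j\|_{\mathcal W}\|\psi_k\|_{\mathcal W}.
$$
By Young's inequality, every finite sum satisfies
$$
\mathbb E\Big\|\sum_k\tilde\psi_k\Big\|_{\mathcal W}^2\le C\sum_k\|\psi_k\|_{\mathcal W}^2 .
$$
The series $\tilde\psi:=\sum_{k\in\mathbb Z}\tilde\psi_k$ thus converges in mean square and has the first two properties. The third follows from $\sum_k2^k\chi_{O_k}\le2M\rho_\psi$. ∎

### 3.3 Interpolation of the actuator means

The function $\mu_{\mathbf z}$ controls only the means of the adjoint states over the control domains, whereas Proposition 3.3 requires a pointwise bound. This is where the regularity of the array is used. We write $\bar w_i$ for the mean of $w$ over $\omega_i$.

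**Lemma 3.4.** *There are $h_0\in(0,1]$ and $C$, depending only on $D$ and $K$, with the following property. For every $K$-regular array in $D$ with $h\le h_0$, there is a linear operator $\Pi$ on $L^2(\mathbb R^n;\mathbb R^m)$ that preserves the means over all $\omega_i$ and satisfies*
$$
\|\Pi w\|_{L^\infty}\le C\max_i|\bar w_i|,\qquad\|\Pi w\|_{L^2}\le C\|w\|_{L^2},\qquad\|\Pi w\|_{H^2}\le C\|w\|_{H^2}.
$$

*Proof.* It suffices to treat $m=1$ and then apply $\Pi$ componentwise. The $L^\infty$ bound carries over by considering $v\cdot w$ for unit vectors $v$.

Since $D$ is Lipschitz, there are $L\ge2K$ and $h_0$ such that, for $h\le h_0$, each set $D\cap B_{Lh}(x_i)$ contains a closed ball of radius $8nKh$. Let $y$ be its center. Each of the points $y,\ y+8nKhe_1,\dots,y+8nKhe_n$ lies within $2Kh$ of the centroid of a control domain contained in $U_i:=B_{2Lh}(x_i)$. After division by $8nKh$, the edge matrix of the simplex formed by these centroids differs from the identity by at most $1/2$ in norm.

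There is therefore a unique affine function $\ell_iw$ with the same means as $w$ over these $n+1$ control domains, and
$$
\|\ell_iw\|_{L^\infty(U_i)}\le C\max_{\omega_j\subset U_i}|\bar w_j|\le Ch^{-n/2}\|w\|_{L^2(U_i)}.
$$
As $\ell_i$ reproduces affine functions, the Bramble–Hilbert lemma [2, Chapter 4] gives
$$
\|\nabla^s(w-\ell_iw)\|_{L^2(U_i)}\le Ch^{2-s}\|\nabla^2w\|_{L^2(U_i)},\qquad s=0,1,2 .
$$

The balls $U_i$ have bounded overlap because the balls $B_h(x_i)$ are disjoint. Choose a partition of unity $(\pi_i)$ on $D$, subordinate to the balls $B_{2Kh}(x_i)$, with $|\nabla^s\pi_i|\le Ch^{-s}$ for $s\le2$. Then $Iw:=\sum_i\pi_i\ell_iw$ satisfies the three claimed estimates on $D$, as well as
$$
\|w-Iw\|_{L^2(D)}\le Ch^2\|w\|_{H^2}. \tag{3.7}
$$

It remains to extend $Iw$ and correct its means. Let $X$ be Stein's extension operator for $D$, which is bounded simultaneously in $L^2$, $L^\infty$ and $H^2$ [13, Chapter VI, Theorem 5]. Fix $\vartheta\in C_c^\infty(B_1(0))$ with integral one, and set
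$$
\Pi w:=XIw+\sum_i\Big(\int_{\omega_i}(w-Iw)\,dx\Big)\,h^{-n}\vartheta\Big(\frac{\cdot-x_i}h\Big).
$$
The $i$th term of the sum is supported in $\omega_i$, so $\Pi$ preserves all means. The sum is bounded by $C\max_i|\bar w_i|$ in $L^\infty$, and by $Ch^{-s}\|w-Iw\|_{L^2(D)}$ in $H^s$ for $s=0,2$. Together with (3.7), this proves the lemma. ∎

### 3.4 Proof of Theorem 3.1

If $h>h_0$, then $N\le|D|/|B_{h_0}|$ and Theorem 2.3 applies. For $h\le h_0$, we verify (2.5) with $c_1=C$ and $c_2=1$.

Fix $\zeta\in C_c^\infty(\omega_{\rm obs})$ with $\zeta=1$ on $D$. Given $\mathbf z\in Y^m$, let $\varphi=(\varphi_{z_1},\dots,\varphi_{z_m})$ and define
$$
\psi(t):=\Pi\big(\zeta\varphi(|t|)\big)\quad\text{for }|t|\le T,\qquad\psi(t):=0\quad\text{for }|t|>T .
$$
Since $\varphi(T)=0$, estimate (2.1) and Lemma 3.4 show that $\psi\in\mathcal W^m$ and
$$
\|\psi\|_{\mathcal W}\le C\|\mathbf z\|,\qquad\|\rho_\psi\|_{L^2(\mathbb R)}\le Ch^{-n}\|\mu_{\mathbf z}\|. \tag{3.8}
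$$
Let $\tilde\psi$ be given by Proposition 3.3. For $t\in[0,T]$, put
$$
w(t):=\tilde\psi(t)-\tilde\psi(2T-t).
$$
Then $w(T)=0$, and $\mathbb E[\xi w]=\psi$ on $[0,T]$ because $\psi$ vanishes on $[T,2T]$. Finally, set
$$
\tilde\varphi:=\xi\cdot\varphi+\zeta\,(w-\xi\cdot\psi),\qquad\tilde z:=-(\partial_t+\Delta)\tilde\varphi .
$$

The function $\tilde\varphi$ satisfies the terminal and boundary conditions, and $\tilde z$ vanishes outside $\omega_{\rm obs}$. Thus $\tilde z\in Y$, with adjoint state $\tilde\varphi$. From $\mathbb E[\xi\tilde\varphi]=\varphi$ we obtain $\mathbb E[\xi\tilde z]=\mathbf z$. Proposition 3.3 and (3.8) give $\mathbb E\|\tilde z\|^2\le C\|\mathbf z\|^2$.

Since $\varphi$ and $\psi$ have the same mean over each $\omega_i$, the two Gaussian terms in $\tilde\varphi$ cancel there after integration. Hence
$$
|(S^*\tilde z)_i(t)|=\Big|\int_{\omega_i}w(t)\,dx\Big|\le Ch^n\big(M\rho_\psi(t)+M\rho_\psi(2T-t)\big).
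$$
The maximal inequality and (3.8) now yield the last condition in (2.5). No constant depends on $m$, $h$ or $T$, and Proposition 2.2 completes the proof. ∎

## 4 Examples

Inserting multiples of a fixed $\mathbf z\ne0$ into (2.4) gives the lower bound
$$
\inf_\sigma\max_{1\le j\le m}J_\alpha(\sigma,f_j)\ge\frac{\alpha\langle\mathbf f,\mathbf z\rangle^2}{2m\big(\alpha\|\mathbf z\|^2+\|\mu_{\mathbf z}\|^2\big)}. \tag{4.1}
$$

The first examples apply in particular to regular arrays. They show that some restriction on $\mathcal E$ is necessary, that a bound uniform in $N$ cannot be smaller than $\pi/2$, and that $\kappa_N$ is the exact factor by which $\alpha$ must be reduced for Gaussian targets.

**Proposition 4.1.** *Let $\omega_1,\dots,\omega_N$ be disjoint subsets of $\omega_{\rm obs}$.*

*(i) There is a set $\mathcal E$ of $N$ targets with $\Gamma_\alpha(\mathcal E)\to N$ as $\alpha\to0$.*

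*(ii) There is an ellipsoid $\mathcal E$ with $\liminf_{\alpha\to0}\Gamma_\alpha(\mathcal E)\ge N/\big(1+\frac2\pi(N-1)\big)$.*

*(iii) If $c_1=1$ and $0<c_2<\kappa_N$, the first inequality in (2.6) fails for some $\alpha$ and some centered Gaussian target.*

*Proof.* If $Su=0$, the state equation in $\omega_{\rm obs}$ gives $u=0$. Hence $S^*$ has dense range.

Let $U:(0,T)\to O(N)$ be measurable, and put $Rx=S(Ux)$ and $f_j=Re_j$. Choosing $S^*z_j$ close to $Ue_j$ makes $\langle\mathbf f,\mathbf z\rangle$ close to $NT$ and $\|\mu_{\mathbf z}\|^2$ close to $T$. Thus (4.1) and (P) give
$$
\liminf_{\alpha\to0}\frac2\alpha\inf_\sigma\max_jJ_\alpha(\sigma,f_j)\ge NT,\qquad\frac2\alpha V_\alpha(Rx)\le\int_0^T|Ux|_1^2\,dt .
$$
For (i), take $U=\mathrm{Id}$ and $\mathcal E=\{f_1,\dots,f_N\}$. For (ii), let $U$ carry normalized Lebesgue measure to Haar measure, and let $\mathcal E$ be the image of the unit ball under $R$. The last integral then equals
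$$
\frac TN|x|^2\,\mathbb E|\xi|_1^2=T|x|^2\Big(1+\frac2\pi(N-1)\Big).
$$

For (iii), let $f=\xi\cdot\mathbf f$ with $\mathbf f\in Y^N$, and let $p=S^*f$. Take $\mathbf z=\mathbf f$ in (2.4). In (P), use the control that retains only a component of $p/\alpha$ of largest modulus. This gives
$$
\inf_\sigma\mathbb EJ_{\alpha/c_2}(\sigma,f)-\mathbb EV_\alpha(f)\ge\frac1{2\alpha}\Big[\Big(1-\frac{\|S\|^2}\alpha\Big)\mathbb E\int_0^T|p|_\infty^2\,dt-c_2\|\mu_{\mathbf f}\|^2\Big].
$$
As $S^*f_j\to e_j$ and $\alpha\to\infty$, the bracket tends to $(\kappa_N-c_2)T>0$. ∎

The last example shows that Theorem 3.1 fails without a condition on the shape of the control domains, and that Theorem 2.3 is asymptotically sharp.

**Theorem 4.2.** *Let $D$ be an open cube with $\overline D\subset\omega_{\rm obs}$. For each $N$ there are a partition of $D$ into $N$ control domains of equal measure, each a finite union of boxes, a number $\alpha>0$ and a finite-dimensional ellipsoid $\mathcal E$ such that*
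$$
\Gamma_\alpha(\mathcal E)\ge(2-o(1))\log N\qquad\text{as }N\to\infty .
$$

*Proof.* Fix $\delta\in(0,1)$, let $N$ be large, and put $m=\lceil\log^2N\rceil$ and $s=\sqrt{2(1-\delta)\log N}$.

(i) *A polytope.* Take $\lfloor N/2\rfloor$ independent standard Gaussian vectors $g_i\in\mathbb R^m$. For a fixed unit vector $x$, Gaussian concentration and the lower bound for the Gaussian tail give
$$
\mathbb P\big(|g_i|>(1+\delta)\sqrt m\big)\le e^{-\delta^2m/2},\qquad\mathbb P\big(\max_i|g_i\cdot x|<s\big)\le e^{-cN^\delta/s}.
$$
The unit sphere has an $m^{-1/2}$-net with at most $(3\sqrt m)^m$ points. By a union bound, some realization satisfies $|g_i|\le(1+\delta)\sqrt m$ for all $i$ and $\max_i|g_i\cdot x|\ge s-2$ for all unit vectors $x$.

Let $v_1,\dots,v_N$ be the vectors $\pm g_i/((1+\delta)\sqrt m)$, supplemented by $0$ if $N$ is odd. Then $|v_i|\le1$ and $\sum_iv_i=0$, and the convex hull of the $v_i$ contains the centered ball of radius
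$$
r:=\frac{s-2}{(1+\delta)\sqrt m}.
$$
Giving opposite coefficients to opposite vectors, we can therefore write every $x$ with $|x|\le1$ as $x=\sum_i\gamma_iv_i$ with $\sum_i\gamma_i=0$ and $|\gamma|_1\le1/r$.

(ii) *Actuator profiles.* Choose $L^2$-orthonormal functions $\eta_1,\dots,\eta_m\in C_c^\infty(D)$ with mean zero. For small $\varepsilon>0$, the functions
$$
b_i:=\frac1N\chi_D+\varepsilon\,v_i\cdot\eta
$$
are nonnegative and sum to $\chi_D$. For the moment we replace $\chi_{\omega_i}$ by $b_i$ in the state equation, which does not affect (2.2)–(2.4) or (4.1).

Fix $\tau\in C_c^\infty(0,T)$ with $\|\tau\|_{L^2}=1$. Let $Rx\in Y$ be the observed state generated by the source $\varepsilon\tau\,x\cdot\eta$, and let $\mathcal E=\{Rx:|x|\le1\}$. With $\gamma$ as above, $Rx=S(\tau\gamma)$. Hence $V_\alpha\le\alpha/(2r^2)$ on $\mathcal E$.

Put $f_j=Re_j$ and $z_j=-(\partial_t+\Delta)(\tau\eta_j/\varepsilon)$. Then $\langle\mathbf f,\mathbf z\rangle=m$ and $(S^*z_j)_i=\tau\,(v_i)_j$, so $\|\mu_{\mathbf z}\|\le1$. Fixing $\alpha$ with $\alpha\|\mathbf z\|^2\le\delta$, we obtain from (4.1)
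$$
\Gamma_\alpha(\mathcal E)\ge\frac{mr^2}{1+\delta}=\frac{(s-2)^2}{(1+\delta)^3}.
$$

(iii) *Control domains.* Divide $D$ into small cubes $Q$, and slice each $Q$ into $N$ boxes of volumes $\int_Qb_i$. Let $\omega_i$ be the union of the $i$th boxes, so that $|\omega_i|=|D|/N$. As the cubes shrink, $\chi_{\omega_i}\to b_i$ weakly in $L^2(\Omega)$ and hence strongly in $H^{-1}(\Omega)$. The corresponding solution operators thus converge in norm.

We keep $\alpha$ and $\mathcal E$ fixed. The forms $q_\theta(z)$ then change by a factor tending to one, uniformly in $\theta$ and $z$. The same follows for $J_\alpha$, $V_\alpha$ and $\Gamma_\alpha(\mathcal E)$. A sufficiently fine subdivision therefore gives $\Gamma_\alpha(\mathcal E)\ge(s-2)^2/(1+\delta)^4$. Since $\delta$ was arbitrary, the theorem follows. ∎

## 5 Conclusion

For ellipsoids of targets, adapting the schedule to the target improves the worst-case cost by at most a logarithmic factor. The largest possible factor over all control domains is $(2+o(1))\log N$. For regular arrays inside the observation domain, one fixed schedule with amplitudes linear in the data is optimal up to a constant, however many actuators there are. These bounds do not restrict the number of switches, which in Proposition 2.1 grows as $\alpha$ and $\varepsilon$ decrease.

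Theorem 3.1 does not cover actuators that are much smaller than their spacing, or actuators outside the observation domain as in the computations of [4]. Whether the logarithm can be removed in those cases remains open, as does the best constant for regular arrays.
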